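# Reward Imputation with One Shared Covariance: Optimal Regret for Memory-Limited Contextual Batched Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual batched bandit (CBB), $M$ actions with separate parameters in $\mathbb R^d$ share one context, and the policy changes only once every $B$ of the $T$ steps. Zhang et al. (2023) obtain regret $\tilde O(\sqrt{MdT})$ by reward imputation with sketching. Their sketches have more than $d$ rows, and they store a $d\times d$ matrix for every action. We determine what can be achieved without these matrices. One shared covariance matrix and sketches of size $O(\log T)$ occupy $\tilde O(d^2+Md)$ bits and give regret
$$\tilde O\big((Md)^{2/5}T^{3/5}+(Md)^{2/3}(BT)^{1/3}+dB\big)$$
on every fixed context sequence. For sufficiently long polynomial horizons with at least $Md$ episodes, the first two terms are necessary for every agent with $Md^{2-\Omega(1)}$ bits. The third is necessary when $M\ge d$. For i.i.d. contexts, we obtain regret $\tilde O(\sqrt{MdT}+B)$ with only $\tilde O(Md)$ bits.

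## 1 Introduction

Contextual bandits model repeated decisions made with side information. In the CBB setting, the interaction consists of $N$ episodes of $B$ steps each. The policy is fixed within an episode, and the rewards of the executed actions arrive at its end.

Since all actions see the same context, Zhang et al. (2023) proposed imputing the missing rewards and sketching the resulting regression. Their main result, Theorem 4, gives their algorithm SPUIR a regret of $\tilde O(\sqrt{MdT})$ for batches of size about $\sqrt{T/d}$, under a conditional independence assumption. It requires sketch size $c>d$. SPUIR stores $\Theta(Md^2)$ numbers and spends $O(Mcd^2)$ time per update, so sharing the context saves it no space.

We extend their theorem to smaller sketches and memory budgets, and find the optimal regret there. Our contributions are the following.

(1) We give an imputation method in which all actions share one covariance matrix. Its sketch size is $O(\log T)$, and its update time does not depend on $M$. For small batches its regret is $\tilde O((Md)^{2/5}T^{3/5})$, with no assumption on the spectrum of the contexts.

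(2) We prove a matching lower bound for all agents with $Md^{2-\eta}$ bits. For arbitrary contexts, the loss relative to $\sqrt{MdT}$ is therefore unavoidable: the rate of SPUIR requires almost a full matrix per action.

(3) For i.i.d. contexts, we keep the rate of SPUIR while reducing memory by a factor of $d$ and allowing batches $\sqrt M\,d$ times larger, up to logarithms.

Table 1: Comparison up to logarithmic factors. The rate $\rho$ is defined in (1).

| Method | Memory | Time per update | Time per decision | Regret |
|---|---|---|---|---|
| SPUIR, $B\asymp\sqrt{T/d}$ | $Md^2$ | $Mcd^2$, $c>d$ | $Md^2$ | $\sqrt{MdT}$ |
| Theorem 4, arbitrary contexts | $d^2+Md$ | $Bd^2+d^3$ | $Md$ | $\rho T+dB$ |
| Theorem 5, i.i.d. contexts | $Md$ | $(B+M)d$ | $Md$ | $\sqrt{MdT}+B$ |

**Related Work.** Batched linear contextual bandits were studied without memory limits by Han et al. (2020) and Ruan et al. (2021). Bandits based on Frequent Directions use less space, but their bounds become vacuous for heavy spectral tails (Kuzborskij et al., 2019; Chen et al., 2020). Wen et al. (2026) restore sublinear regret by letting the sketch grow, possibly to size $d$. Gradient methods use linear space and have regret of order $T^{3/4}$ (Abe et al., 2003; Foster and Rakhlin, 2020), or $\sqrt T$ for i.i.d. contexts under eigenvalue conditions (Ding et al., 2021). A single covariance with importance weights gives $T^{2/3}$ for i.i.d. contexts and adversarial losses (Neu and Olkhovskaya, 2020).

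Quadratic memory barriers are known for streaming regression (Dagan et al., 2019; Sharan et al., 2019) and for convex optimization and feasibility (Blanchard, 2024; Menart et al., 2026). They concern one unknown vector. Our agent may have far more than $d^2$ bits, and may pay regret to measure any parameter on any context it receives.

We borrow several ideas. Independent elimination layers come from Auer (2002) and Chu et al. (2011). Driving an estimator with artificial noise is the idea of ensemble sampling (Lu and Van Roy, 2017), and down-weighting high-leverage contexts appears in He et al. (2022). Blanchard (2024) uses a hierarchy of hard instances. OpenAI (2026) uses posterior replicas to bound the information in a finite message.

## 2 Problem Formulation and Analysis

Write $[x]=\{1,\dots,x\}$, $\|v\|_W^2=v^\top Wv$ and $T=NB\ge2$. Logarithms are natural unless marked otherwise. The action set $\mathcal A$ has $M\ge2$ elements.

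The parameters $\theta_A^*$ and contexts $s_{n,b}$ lie in the unit ball of $\mathbb R^d$ and are fixed before the interaction. Executing $A$ at step $(n,b)$ returns a reward in $[-1,1]$, drawn independently from a fixed law with mean $\langle\theta_A^*,s_{n,b}\rangle$. If $A_{n,b}$ is the executed action, the regret is
$$\mathrm{Reg}=\sum_{n,b}\Big[\max_A\langle\theta_A^*,s_{n,b}\rangle-\langle\theta^*_{A_{n,b}},s_{n,b}\rangle\Big].$$

**Protocol 1 (CBB with $S$ bits).** In each episode:

1. The agent's state, a string of $S$ bits, determines a randomized policy.
2. The policy is executed on $B$ contexts.
3. The agent receives the $B$ rewards and computes a new state from the old state and the full record of the episode. The record is then erased.

Working memory within an episode is unrestricted. Our lower bound also allows arbitrary measurable computations, a free clock and an unlimited random string.

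The rate in our results is
$$\tau=\frac{T}{Md},\qquad \rho=\max\big\{\tau^{-2/5},\,(B/\tau^2)^{1/3}\big\}.\tag{1}$$
Thus $\rho T=\max\{(Md)^{2/5}T^{3/5},(Md)^{2/3}(BT)^{1/3}\}$. We will use the identity
$$\rho^3\tau^2=\max\{\tau^{4/5},B\}=\max\{\rho^{-2},B\}.\tag{2}$$

We first show what is lost when the per-action matrices do not fit in memory. The proof is in Appendix A.

**Theorem 1 (Lower Bound under Limited Memory).** *Fix $\eta\in(0,1)$ and $\kappa\ge4$. There are $a_0>0$ and $d_0$, depending only on $\eta,\kappa$, with the following property. Suppose*
$$d\ge d_0,\qquad N\ge Md,\qquad Md^3\le T\le d^\kappa.$$
*Every agent with $S\le Md^{2-\eta}$ bits has $\mathbb E\,\mathrm{Reg}\ge a_0\rho T/\log T$ on some instance. If $M\ge d$, it also has $\mathbb E\,\mathrm{Reg}\ge dB/6$ on some instance.*

**Remark 1 (Intuition for the Exponent).** Let the unknown coordinates have size $\delta$. The agent can learn them by executing actions where they are clearly bad, at a cost of about $Md/\delta^2$. If it declines, our construction holds it to the speed of gradient descent, which costs $(Md)^{1/4}\delta^{1/2}T^{3/4}$. The two costs balance at $(Md)^{2/5}T^{3/5}$.

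## 3 Shared Imputation for Policy Updating

Set
$$L=\lfloor\log_2(1/\rho)\rfloor,\quad J=\lceil\log_2(MT)\rceil,\quad \epsilon_\ell=2^{-\ell},\quad \pi_j=2^{j-J},\quad c=\lceil256\log T\rceil.$$
A *unit* is a pair $u=(\ell,j)$ with $\ell\in[L]$ and $0\le j\le J$. The $U=L(J+1)$ units are ordered lexicographically. We assume $\rho\le1/2$ and $U\rho\le1$, since otherwise the trivial bound $2T$ proves Theorem 4. In particular $Md\le T$ and $U=O(\log^2T)$.

For each action $A$, unit $u$ stores an estimate $\hat\theta_{u,A}$, initially zero. It also stores a sketch $Z_{u,A}\in\mathbb R^{d\times c}$, initially with independent standard Gaussian entries. Each observed reward goes to at most one unit, as either a *uniform* or a *targeted* sample.

**Imputation with a Shared Matrix.** Put
$$p=\frac\rho M,\qquad \bar\lambda=\frac16\min\{p,1/B\},\qquad \omega_0=\frac6p,\qquad \omega_\ell=\frac{M}{\rho^2\tau\epsilon_\ell}\quad(\ell\in[L]).$$
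Starting from $\Sigma_1=I$, define
$$\nu_{n,b}=\min\Big\{1,\frac{\sqrt{\bar\lambda}}{\|s_{n,b}\|_{\Sigma_n^{-1}}}\Big\},\qquad x_{n,b}=\nu_{n,b}s_{n,b},\qquad \Sigma_{n+1}=\Sigma_n+\sum_bx_{n,b}x_{n,b}^\top.$$
Let $y_{n,b}$ be the observed reward multiplied by $\nu_{n,b}$. A step is *shrunk* if $\nu_{n,b}<1$.

Fix a pair $(u,A)$ with $u=(\ell,j)$, and let $(x_i,y_i)$ be its samples in episode $n$. A uniform sample has weight $w_i=\omega_0$, and a targeted sample has weight $w_i=\omega_\ell$. The new estimate minimizes
$$\sum_iw_i(\langle\theta,x_i\rangle-y_i)^2+\|\theta-\hat\theta\|_{\Sigma_{n+1}}^2.$$
The second term is a ridge penalty plus the squared error against the imputed reward $\langle\hat\theta,x\rangle$ at every context seen so far. This is why one matrix serves all actions. With $\Gamma=\sum_iw_ix_ix_i^\top$, the solution is
$$\hat\theta^+=(\Sigma_{n+1}+\Gamma)^{-1}\Big(\Sigma_{n+1}\hat\theta+\sum_iw_ix_iy_i\Big).\tag{3}$$

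**Sketching the Estimation Error.** The shared matrix does not tell us how accurate a particular estimate is. To measure this, we run the same update on fresh noise $g_i\sim\mathcal N(0,I_c)$:
$$Z^+=(\Sigma_{n+1}+\Gamma)^{-1}\Big(\Sigma_{n+1}Z+\sum_iw_ix_ig_i^\top\Big).\tag{4}$$
At context $s$, action $A$ is *uncertain* for $u=(\ell,j)$ if $\|Z_{u,A}^\top s\|_2>\epsilon_\ell$.

**Policy.** A sketch this small need not remain accurate if it selects its own samples. Each sketch therefore influences only the samples of later units.

**Algorithm 1 (Decision at context $s$).**

1. Choose each pair $(u,A)$ with probability $p$, these events being disjoint. If a pair is chosen, execute $A$ as a uniform sample of $u$ and stop.
2. Set $\mathcal A_1=\mathcal A$. For $\ell=1,\dots,L$:
   - Set $\mathcal C=\mathcal A_\ell$. For $j=0,\dots,J$, with $u=(\ell,j)$:
     - Mark each action of $\mathcal C$ independently with probability $\pi_j$. If any is marked, execute the first marked action as a targeted sample of $u$ and stop.
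     - Otherwise, remove from $\mathcal C$ each $A$ that is not uncertain for $u$, and record $\hat r_A=\langle\hat\theta_{u,A},s\rangle$.
   - Set $\mathcal A_{\ell+1}=\{A\in\mathcal A_\ell:\hat r_A\ge\max_{A'\in\mathcal A_\ell}\hat r_{A'}-4\epsilon_\ell\}$.
3. Execute any action of $\mathcal A_{L+1}$.

Since $\pi_J=1$, the inner loop finishes only if every $\hat r_A$ has been recorded.

A decision takes $O(MUcd)$ time. Given $\Sigma_{n+1}^{-1}$, updating a pair with $k$ samples takes $O(kd(d+c))$ time, using the Woodbury identity when $k<d$. Pairs without samples do not change. The whole update therefore takes $O(Bd(d+c)+d^3)$ time.

## 4 Theoretical Analysis

We show that the sketches certify the estimates, count the uncertain samples, and then bound the regret. The proofs are in Appendix B.

**Theorem 2 (Instantaneous Regret Bound).** *With probability $1-O(T^{-5})$, at every step and for all $u,A$,*
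$$|\langle\hat\theta_{u,A}-\theta_A^*,s_{n,b}\rangle|\le\|Z_{u,A}^\top s_{n,b}\|_2.$$
*On this event, every action in $\mathcal A_\ell$ has instantaneous regret at most $16\epsilon_\ell$, for $\ell\le L+1$.*

**Theorem 3 (Number of Uncertain Samples).** *Let $n_u$ count the targeted samples of $u=(\ell,j)$ whose action is uncertain for $u$ when executed. Then*
$$\epsilon_\ell\,\mathbb En_u=O\big((\rho T+dB)\log^2T\big).$$

**Theorem 4 (Regret Bound).** *Algorithm 1 with updates (3) and (4) can be run with $O(d^2\log T+Md\log^4T)$ bits. On every instance,*
$$\mathbb E\,\mathrm{Reg}=O\Big(\big[(Md)^{2/5}T^{3/5}+(Md)^{2/3}(BT)^{1/3}+dB\big]\log^4T\Big).$$

Since $dB\le\rho T$ whenever $dB\le M^2N$, Theorems 1 and 4 give the following.

**Corollary 1 (Minimax Regret).** *Assume the conditions of Theorem 1, and that $M\ge d$ or $dB\le M^2N$. There is an absolute constant $C$ such that, whenever*
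$$C(d^2+Md)\log^4T\le S\le Md^{2-\eta},$$
*the minimax regret of $S$-bit agents is*
$$\tilde\Theta\big((Md)^{2/5}T^{3/5}+(Md)^{2/3}(BT)^{1/3}+dB\big).$$

**Remark 2 (Intermediate Sketch Sizes).** In this range, once the shared matrix is stored, raising the per-action sketch size from $O(\log T)$ to $d^{1-\eta}$ improves the worst-case regret by at most logarithmic factors. This holds for any sketching method.

## 5 Extension to Stochastic Contexts

Suppose now that the contexts are i.i.d. from an unknown distribution on the unit ball. We drop the shared matrix and Step 1 of Algorithm 1, and set $L=\lceil\log_2T\rceil$.

Epoch $e=0,1,\dots$ trains a new set of $U$ units in order, one per phase of $2^eB$ steps. In the phase of unit $u$, run Algorithm 1 on the new units through the marking step of $u$. If it has not stopped by then, run it afresh on the units of the previous epoch, or act arbitrarily if $e=0$. Only samples of the new unit $u$ are used for training. A sample $(s,y)$ of action $A$ triggers the updates
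$$\hat\theta_{u,A}\leftarrow\hat\theta_{u,A}+\tfrac14s\,(y-\langle\hat\theta_{u,A},s\rangle),\qquad Z_{u,A}\leftarrow Z_{u,A}+\tfrac14s\,(g^\top-s^\top Z_{u,A}),\tag{5}$$
with fresh $g\sim\mathcal N(0,I_c)$. At the end of the phase, each estimate and sketch is replaced by the average of its values at the start of the phase's steps, and is frozen.

**Theorem 5 (Regret with Linear Memory).** *For every context distribution, this algorithm can be run with $O(Md\log^4T)$ bits and has*
$$\mathbb E\,\mathrm{Reg}=O\big((\sqrt{MdT}+B)\log^4T\big).$$

## 6 Conclusion

Imputation lets all actions of a CBB share one covariance matrix, and logarithmic sketches then suffice for exploration. The resulting exponent $3/5$ is optimal until memory approaches one matrix per action. Our results do not cover contexts chosen in response to the agent, or budgets within a subpolynomial factor of $Md^2$. The lower bound is limited to polynomial horizons, and its constant decays quickly as $\kappa/\eta$ grows.

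## A Detailed Proof in Problem Analysis

Symbols introduced in this appendix are local to it. We write $h$ for differential entropy and $I$ for mutual information. A *block vector* is a tuple $v=(v^1,\dots,v^K)$ of vectors, and a tuple of matrices acts on it blockwise. We repeatedly use the bound $h(x)\le\frac m2\log(2\pi e\,\mathbb E\|x\|^2/m)$ for $x\in\mathbb R^m$.

### A.1 Two Entropy Inequalities

**Lemma A.1 (Entropy near a Subspace).** *Let $x\in\mathbb R^m$ satisfy $\mathbb E\|x\|^2\le m$. Let $\mathcal E$ be a subspace of dimension $i\le m/2$ determined by a random variable $W$. Suppose that a random $\zeta>0$ satisfies $\mathbb E|\log\zeta|<\infty$ and $\mathbb E[\mathrm{dist}(x,\mathcal E)^2\mid W,\zeta]\le(m-i)\zeta^2$. Then*
$$h(x\mid W)\le\tfrac m2\log(2\pi e)+(m-i)\,\mathbb E\log\zeta+\mathbb E|\log\zeta|+\tfrac i2\log\tfrac mi+\log(3m)+2,$$
*where the fourth term is zero if $i=0$.*

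*Proof.* Let $t=\lceil m\log\zeta\rceil$. Comparing with the law on $\mathbb Z$ proportional to $e^{-|t|/m}$ bounds the entropy of $t$ by $\log(3m)+\mathbb E|\log\zeta|+1$. Conditioning on $t$ lowers $h(x\mid W)$ by at most this amount.

The component of $x$ in $\mathcal E$ has conditional entropy at most $\frac i2\log(2\pi em/i)$. Given $(W,t)$, the orthogonal component has second moment at most $(m-i)e^{2t/m}$. Its conditional entropy is therefore at most $\frac{m-i}2\log(2\pi e)+(m-i)\mathbb E\log\zeta+1$. Add the three bounds. ∎

**Lemma A.2 (One Perturbation).** *Let $v$ have $K$ blocks in $\mathbb R^m$, with $m\ge4$ and $\mathbb E\|v^j\|^2\le m$. Let $G$ be a tuple of $K$ matrices of size $m\times m$ with i.i.d. $\mathcal N(0,\beta/m)$ entries, where $\beta\ge1$. Let $X$ be a random variable; $v,G,X$ may be dependent. Let $H$ be independent of them, with i.i.d. $\mathcal N(0,1/m)$ entries, and put $G'=G+\alpha H$.*

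*If $h(v\mid X,G)\ge-DKm$ with $D\ge1$, then for every integer $1\le q\le m/2$,*
$$h(v\mid X,G)-h(v\mid X,G',Hv)\le\alpha^2Km+\frac{I(G;X)}q+C_0Kq(D+\log m),$$
*where $C_0$ is an absolute constant.*

*Proof.* Assume $I(G;X)<\infty$. Draw $q$ conditionally independent copies of $v$ given $(X,G)$, independently of $H$. Let $V^j$ be the $m\times q$ matrix of their $j$-th blocks, and let $V=(V^j)_j$. Then
$$h(V\mid X,G)=q\,h(v\mid X,G),\qquad h(V\mid X,G',HV)\le q\,h(v\mid X,G',Hv).$$
So $q$ times the left side of the claim is at most
$$I(V;G',HV\mid X)-I(V;G\mid X)\le I(V;HV)+I(G';V,X,HV)-I(G;V,X)+I(G;X).\tag{6}$$
Here we used the chain rule and the Markov chain $X-V-HV$.

**Bounding $I(G';V,X,HV)$.** Let $\Pi^j$ be the projection onto the orthogonal complement of the columns of $V^j$. It has rank $m-q$ almost surely. Put $\tilde G=G+\alpha H\Pi$. Given $(V,X)$, the tuple $\tilde G$ is independent of $HV$, and $HV$ determines $G'-\tilde G$. Hence $h(G'\mid V,X,HV)=h(\tilde G\mid V,X)$.

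Let $\varphi_V$ be the centered Gaussian density with independent rows, where the rows of block $j$ have covariance $(\beta I+\alpha^2\Pi^j)/m$. Adding $\alpha H\Pi$ sends the marginal law of $G$ to $\varphi_V$. Data processing for relative entropy therefore gives
$$h(\tilde G\mid V,X)\ge-\mathbb E\log\varphi_V(\tilde G)-I(G;V,X).$$
Each row covariance has $q$ eigenvalues equal to $\beta/m$, and the others equal $(\beta+\alpha^2)/m$. Also $\mathbb E\|\tilde G^j\|_F^2=(\beta+\alpha^2)m-\alpha^2q$. Bounding the inverse covariance below by $mI/(\beta+\alpha^2)$ yields
$$-\mathbb E\log\varphi_V(\tilde G)\ge h(G')-\frac{Kmq}2\Big[\log\Big(1+\frac{\alpha^2}\beta\Big)+\frac{\alpha^2}{\beta+\alpha^2}\Big].$$
It follows that
$$I(G';V,X,HV)\le I(G;V,X)+\alpha^2Kmq.\tag{7}$$

**Bounding $I(V;HV)$.** The $H^j$ are independent, so $I(V;HV)\le\sum_jI(V^j;H^jV^j)$. Let $h_j=h(v^j\mid X,G)$. Then $h_j\le3m/2$ and $\sum_jh_j\ge-DKm$.

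Fix $j$, and let $v_1,\dots,v_q$ be the columns of $V^j$. Define $\zeta_i=\mathrm{dist}(v_i,\mathrm{span}\,v_{<i})/\sqrt m$. Apply Lemma A.1 to $x=v_i$ and $W=v_{<i}$, with $\zeta=\max\{\sqrt2\zeta_i,\zeta_0\}$ for a constant $\zeta_0\in(0,1)$. Since $h(v_i\mid v_{<i})\ge h_j$ and $\mathbb E\log^+\zeta=O(1)$, we get
$$(m/2-1)\,\mathbb E\log^-\zeta\le O(m)-h_j.$$
Letting $\zeta_0\downarrow0$ gives $\mathbb E|\log\zeta_i|=O(2-h_j/m)$.

Given $V^j$ and $H^jv_{<i}$, the vector $H^jv_i$ is Gaussian with covariance $\zeta_i^2I$, and its mean lies in the span of $H^jv_{<i}$. Its conditional entropy is thus $\frac m2\log(2\pi e)+m\,\mathbb E\log\zeta_i$. Lemma A.1 with $x=H^jv_i$, $W=H^jv_{<i}$ and $\zeta=\zeta_i$ now gives
$$I(V^j;H^jv_i\mid H^jv_{<i})\le i\,\mathbb E|\log\zeta_i|+O(i\log m).$$
Summing over $i$ and $j$ shows that $I(V;HV)\le C_0Kq^2(D+\log m)$. Substitute this and (7) into (6). ∎

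### A.2 The Hard Instance

Fix the agent's random string. The distribution below does not depend on it, so we may average over it at the end. Throughout, $d$ is large in terms of $\eta$ and $\kappa$. Set
$$K=M-1,\quad P=\lceil3\kappa/\eta\rceil,\quad r=\Big\lfloor\frac d{2^{P+1}}\Big\rfloor,\quad k=\Big\lceil\frac1{\rho^2B}\Big\rceil,\quad R=\Big\lfloor\Big(\frac N{Krk}\Big)^{1/P}\Big\rfloor.$$
By (2), $\rho^3\tau^2\le kB\le2\rho^3\tau^2$. Since $N\ge Md$ means $B\le\tau$, we have $kB\le2\tau$, and so $R\ge1$. Also $R\le T^{1/P}\le d^{\eta/3}$.

For a small constant $a>0$ depending only on $P$, put
$$\varepsilon=a\rho,\qquad\delta=2\varepsilon(6\sqrt R)^P.$$
From $R^P\le T/(KrkB)$ we obtain
$$\delta^2\le C_1a^2/(\rho\tau),\tag{8}$$
with $C_1$ depending only on $P$. Since $\rho\tau\ge\tau^{3/5}\ge d$, we may take $a$ so small that $\delta\sqrt d\le1/100$.

**Parameters.** Choose unit vectors $b_1,\dots,b_K\in\mathbb R^{\lfloor d/4\rfloor}$ with pairwise inner products at most $1/2$. Random unit vectors have this property with positive probability, because $K\le d^\kappa$. Draw independent $\vartheta^j\sim\mathcal N(0,I_{2^Pr})$. Action $0$ has parameter zero and reward zero. Action $j\in[K]$ has parameter
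$$\theta_j^*=(\delta\vartheta^j,\ b_j/2,\ 1/2).$$
All vectors are padded with zeros to length $d$.

**Contexts.** A *call* $(\ell,\phi,F)$ consists of a level $\ell$, a vector $\phi$ with $K$ blocks of length $2^\ell r$, and affine maps $F^j$ satisfying $F^j(\vartheta^j)=\phi^j$. We begin with the call $(P,\vartheta,\mathrm{id})$.

If $\ell\ge1$, let $m=2^{\ell-1}r$ and split each block into halves, $\phi=(u,v)$. Draw fresh tuples $G_0,H_1,\dots,H_R$ of $m\times m$ matrices with i.i.d. $\mathcal N(0,1/m)$ entries. Define
$$G_t=G_{t-1}+H_t/\sqrt R,\qquad w_t=u+G_tv,\qquad F_t=\sqrt R\,\big([I,\ G_t]F-w_{t-1}\big).$$
Then $F_t(\vartheta)=\sqrt R(w_t-w_{t-1})=H_tv$. Run the calls $(\ell-1,H_tv,F_t)$ for $t=1,\dots,R$ in order. By induction, every coordinate of every $\phi$ has second moment one.

If $\ell=0$, go through the $Kr$ coordinates of $\phi$. For a coordinate $\phi_i$ in block $j$, draw a fresh $z_i$ uniformly from $[-3,3]$. Write the corresponding coordinate of $F^j$, minus $z_i$, as $y\mapsto\langle f,y\rangle+f_0$. Show the context
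$$s=(\varepsilon f/\delta,\ b_j/2,\ 2\varepsilon f_0-1/2)$$
throughout $k$ consecutive episodes. These episodes form a *segment*, and $j$ is its *home* action. The other actions in $[K]$ are *foreign*.

The segments fill between $2^{-P}T$ and $T$ steps. The remaining contexts are zero.

**Validity.** In a segment, the home action has mean $\varepsilon(\phi_i-z_i)$. A foreign action $j'$ has mean
$$\tfrac14(\langle b_j,b_{j'}\rangle-1)+\varepsilon f_0+\varepsilon\langle f,\vartheta^{j'}\rangle.\tag{9}$$
Let $\mathcal G$ be the event that all matrices $G_t^j,H_t^j$ have spectral norm at most $5$, that $\|\vartheta^j\|\le\sqrt d$ for all $j$, and that $|\langle f,\vartheta^j\rangle|\le4\|f\|\sqrt{\log T}$ for all $f,j$. Each $f$ depends only on the matrices, so it is independent of $\vartheta$. Gaussian tail bounds and $T\le d^\kappa$ give $\Pr(\mathcal G)\ge1-T^{-2}$.

On $\mathcal G$ we have
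$$\varepsilon\|f\|\le\delta/2,\qquad \varepsilon|\phi_i-z_i|\le\varepsilon(5^P\sqrt d+3)\le\delta\sqrt d,\qquad\varepsilon|f_0|\le2\delta\sqrt d.$$
Hence all contexts and parameters lie in the unit ball, and all foreign means are below $-1/16$.

Actions in $[K]$ have rewards in $\{-1,1\}$. To define the process outside $\mathcal G$, extend the agent arbitrarily to longer contexts and clip the means. We clip the home mean at magnitude $1/2$, the second term of (9) at $1/16$, and the third at $2\delta\sqrt{\log T}$. No clipping occurs on $\mathcal G$, so it suffices to bound $\mathbb E[\mathrm{Reg}\,\mathbf 1_{\mathcal G}]$ from below. Home and foreign rewards are generated from separate independent uniform variables.

**Information in foreign rewards.** For laws on $\{-1,1\}$ with means $\mu$ and $\mu'$,
$$\mathrm{KL}(\mu\,\|\,\mu')\le(\mu-\mu')^2/(1-\mu'^2).\tag{10}$$
The first two terms of (9) are determined by the context and the action. Take their clipped sum as $\mu'$. A foreign reward then has divergence at most $\iota=8\delta^2\log T$ from this reference law.

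Define the *leak* of a run of episodes as $\iota$ times its expected number of foreign executions. Condition on variables that determine the initial state, the contexts and the potential home rewards of the run, and that do not involve its foreign uniform variables. By the chain rule and comparison with the reference laws, the observed rewards then carry information at most the leak about any function of the variables drawn in the construction. We call this the *leak bound*.

If the expected total number of foreign executions exceeds $\rho T/\log T$, then
$$\mathbb E[\mathrm{Reg}\,\mathbf 1_{\mathcal G}]\ge(\rho T/\log T-1/T)/16,$$
and the first claim of Theorem 1 follows. From now on we assume the opposite. By (8), the total leak satisfies
$$\Lambda\le C_2a^2Kr\le Kr\tag{11}$$
for small $a$, where $C_2$ depends only on $P$.

### A.3 Entropy along the Recursion

For a call $(\ell,\phi,F)$, let $Y$ consist of $F$ and the agent's state when the call starts.

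**Lemma A.3 (Persistent Uncertainty).** *Under (11), every call satisfies $h(\phi\mid Y)\ge-D_*\dim\phi$, where $D_*$ depends only on $P$.*

*Proof.* The first call has $h(\phi\mid Y)\ge0$. Consider a call of level at least one with $h(u,v\mid Y)\ge-DKm$, where $D\ge1$. Its matrices are independent of $(u,v,Y)$. Let $\sigma_t$ be the state after $t$ subcalls, and put
$$X_t=(Y,\sigma_t,w_t),\qquad\Phi_t=h(v\mid X_t,G_t).$$

The coordinates of $w_t$ have second moment at most $3$. So $h(w_t)$ and $h(v)$ are both at most $2Km$. Moreover $h(v,w_t\mid Y,G_t)=h(u,v\mid Y)$. Since $\sigma_0$ is part of $Y$, the chain rule gives
$$\Phi_0\ge-(D+2)Km,\qquad h(w_t\mid Y,G_t)\ge-(D+2)Km.$$
Put $\bar S=2Kd^{2-\eta}$, which is at least $\max\{S,Km\}$. Then
$$I(G_t;X_t)\le I(G_t;w_t\mid Y)+S\le(D+4)Km+S\le(D+5)\bar S.$$

Consider the $t$-th subcall. Its initial state, contexts and potential home rewards are determined by $(X_{t-1},G_t,H_tv)$ and fresh independent randomness. The same variables determine $w_t$. If $\Lambda_t$ is the leak of this subcall, the leak bound gives
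$$\Phi_t\ge h(v\mid X_{t-1},G_t,H_tv)-\Lambda_t.$$

We apply Lemma A.2 with $\alpha^2=1/R$ and $q=\lceil R\bar S/(Km)\rceil$. For large $d$ we have $R^2\bar S\log d\le Kr^2$, and hence
$$q\le\frac{2m}{R\log d}\le\frac m2.$$
Let $D'=4D+18+4C_0$, and assume $\log d\ge4C_0$. Whenever $\Phi_{t-1}\ge-D'Km$, the lemma yields
$$\Phi_t\ge\Phi_{t-1}-\frac{Km}R\Big(D+6+2C_0+\frac{D'}2\Big)-\Lambda_t.$$
Since $\sum_t\Lambda_t\le Km$, induction on $t$ shows that $\Phi_t\ge-D'Km$ for all $t\le R$.

Finally, $(X_{t-1},G_{t-1},H_t)$ determines $F_t$, so
$$h(H_tv\mid F_t,\sigma_{t-1})\ge\Phi_{t-1}+K\,\mathbb E\log|\det H_t^1|\ge-(D'+2)Km.$$
For the last step, $(\det H_t^1)^2$ is distributed as $\prod_{i\le m}(\chi_i^2/m)$, and we use $\mathbb E\log\chi_i^2\ge\log i-2$ and $m!\ge(m/e)^m$. Induction over the $P$ levels completes the proof. ∎

### A.4 Proof of Theorem 1

Fix a call of level zero. Let $Y_i$ consist of $Y$, $\phi_{<i}$, $z_{<i}$ and the rewards observed in its first $i-1$ segments. Let $\Lambda_i$ now denote the leak of segment $i$. The leak bound gives
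$$h(\phi_{>i}\mid Y_{i+1})\ge h(\phi_{\ge i}\mid Y_i)-h(\phi_i\mid Y_i)-\Lambda_i.$$
Summing over $i$ and using Lemma A.3 and (11), we get $\sum_ih(\phi_i\mid Y_i)\ge-(D_*+1)Kr$. Each term is at most $3/2$. So at least half of the segments satisfy
$$h(\phi_i\mid Y_i)\ge-D_1,\qquad D_1=2D_*+4.$$
Call these segments *hard*.

Fix a hard segment. Let $\phi_i'$ be a conditionally independent copy of $\phi_i$ given $Y_i$. Put $a_1=\frac16e^{-2(D_1+3)}$ and $\pi=\Pr(|\phi_i-\phi_i'|<3a_1)$. Split on this event, using the length of the interval on it and the second moment off it. This gives
$$-D_1\le h(\phi_i-\phi_i')\le\pi\log(6a_1)+3,$$
so $\pi\le1/2$. By Chebyshev's inequality, with probability at least $1/4$ both copies lie in $[-3,3]$ and are at least $3a_1$ apart. In that case $z_i$ falls in the middle third between them with probability at least $a_1/6$.

Call a step *wrong* if $\phi_i-z_i\ge a_1$ and the home action is not executed, or if $\phi_i-z_i\le-a_1$ and it is executed. On $\mathcal G$, a wrong step costs at least $\varepsilon a_1$.

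Every action in the segment is a function of $(Y_i,z_i,O)$, where $O$ lists the rewards of the segment's first $k-1$ episodes. Suppose $O$ were conditionally independent of $\phi_i$ given $(Y_i,z_i)$. On the event described above, any action is wrong for one of the two copies. By symmetry, each step would then be wrong with probability at least $a_1/48$.

To bound the actual dependence, apply (10) with reference mean zero for the home rewards:
$$I(\phi_i;O\mid Y_i,z_i)\le(k-1)B\varepsilon^2\,\mathbb E(\phi_i-z_i)^2+\Lambda_i\le4a^2+\Lambda_i.$$
By Pinsker's inequality, each step is wrong with probability at least $a_1/48-\sqrt{2a^2+\Lambda_i/2}$.

By (11), the average of $\Lambda_i$ over the hard segments of the call is at most $2C_2a^2$. The constant $a_1$ does not depend on $a$. For small $a$, Jensen's inequality therefore makes the average probability of a wrong step in these segments at least $a_1/100$. Hard segments fill at least $2^{-P-1}T$ steps in total, so
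$$\mathbb E[\mathrm{Reg}\,\mathbf 1_{\mathcal G}]\ge\varepsilon a_1\big(2^{-P-1}Ta_1/100-1/T\big)=\Omega(\rho T).$$
Averaging over the agent's random string and fixing an instance in $\mathcal G$ proves the first claim.

For the second claim, let $M\ge d$. Assign the parameters $e_1,\dots,e_{\lfloor d/2\rfloor}$ to distinct uniformly random actions, and give the other actions parameter zero. Use noiseless rewards, and show $e_i$ throughout episode $i$. Given the earlier assignments, the best action in episode $i$ is uniform over at least two actions. Each such episode costs at least $B/2$ in expectation, for a total of at least $dB/6$. ∎

## B Detailed Proofs in Theoretical Analysis

We first work in exact arithmetic. Rounding is treated in Appendix B.3.

### B.1 Proof of Theorem 2

Draw all coins of Algorithm 1 in advance. Give each unit its own independent tables of rewards and Gaussian variables, and let a sample read the tables of the unit that receives it. This does not change the law of the process.

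The matrices $\Sigma_n$ are deterministic. By induction over the units, the steps, actions and weights of the samples of $u$ depend only on the coins and on the tables of earlier units. Condition on those.

Updates (3) and (4) apply the same linear maps. At any fixed step there is therefore a fixed matrix $E$ with
$$\hat\theta_{u,A}-\theta_A^*=E\begin{pmatrix}-\theta_A^*\\ \xi\end{pmatrix},\qquad Z_{u,A}=E\,\Omega.$$
Here $\xi$ has independent, centered, $1$-sub-Gaussian entries, and $\Omega$ is a standard Gaussian matrix with $c$ columns.

Let $\sigma=\|E^\top s_{n,b}\|_2$. The prediction error is at most $\sigma(1+\sqrt c/4)\le\sigma\sqrt c/2$, except with probability $2e^{-c/32}$. The quantity $\|Z_{u,A}^\top s_{n,b}\|_2^2$ is distributed as $\sigma^2\chi_c^2$, so it is at least $\sigma^2c/4$ except with probability $e^{-c/4}$. A union bound over the $TMU$ cases proves the first claim.

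On this event each recorded $\hat r_A$ in layer $\ell$ has error at most $\epsilon_\ell$. We use only the weaker bound $2\epsilon_\ell$, to leave room for rounding. It implies that an optimal action is never eliminated, and that every action in $\mathcal A_{\ell+1}$ has regret at most $8\epsilon_\ell=16\epsilon_{\ell+1}$. For $\mathcal A_1$ the bound is trivial. ∎

### B.2 Proof of Theorem 3

Let $\lambda_{n,b}=\|x_{n,b}\|^2_{\Sigma_n^{-1}}\le\bar\lambda$. We have $\sum_b\lambda_{n,b}\le1$ and $\det\Sigma_{n+1}\ge(1+\sum_b\lambda_{n,b})\det\Sigma_n$. Hence
$$\sum_{n,b}\lambda_{n,b}\le D_T:=2d\log(2+T).\tag{12}$$

Fix $u=(\ell,j)$, an action and an episode $n$. Write $\Sigma=\Sigma_{n+1}$ and $Q=(\Sigma+\Gamma)^{-1}\Sigma$. For any vector $z$, the identity $\Sigma(z-Qz)=\Gamma Qz$ gives
$$\Delta(z):=\|z\|_\Sigma^2-\|Qz\|_\Sigma^2=2\|Qz\|_\Gamma^2+\|z-Qz\|_\Sigma^2.$$
For a subset $\mathcal I$ of the pair's samples, put $\chi_{\mathcal I}=\sum_{i\in\mathcal I}w_i\lambda_i$. The triangle inequality gives
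$$\Big(\sum_{i\in\mathcal I}w_i\langle z,x_i\rangle^2\Big)^{1/2}\le\|Qz\|_\Gamma+\sqrt{\chi_{\mathcal I}}\,\|z-Qz\|_\Sigma.$$
By Cauchy–Schwarz,
$$\Delta(z)\ge\frac{\sum_{i\in\mathcal I}w_i\langle z,x_i\rangle^2}{1+\chi_{\mathcal I}}.\tag{13}$$

**Uniform samples offset the growth of $\Sigma_n$.** Let $z$ be determined before the episode, and let $\mathbb E_n$ denote expectation given that past. Take $\mathcal I$ to be the uniform samples. Each step belongs to $\mathcal I$ independently with probability $p$. Given that a particular step does, the mean of $\chi_{\mathcal I}$ is at most $\omega_0\bar\lambda(1+pB)\le2$. By (13) and Jensen's inequality,
$$\mathbb E_n\Delta(z)\ge\frac{p\omega_0}3\sum_b\langle z,x_{n,b}\rangle^2=2\big(\|z\|_{\Sigma_{n+1}}^2-\|z\|_{\Sigma_n}^2\big).$$
Consequently
$$\mathbb E_n\|Qz\|_{\Sigma_{n+1}}^2\le\|z\|_{\Sigma_n}^2-\tfrac12\mathbb E_n\Delta(z).\tag{14}$$

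**Total decrease.** Let $z$ be a fixed column of the sketch. Initially $\mathbb E\|z\|^2_{\Sigma_1}=d$. In (4), the fresh noise of sample $i$ adds
$$w_i^2\|(\Sigma+\Gamma)^{-1}x_i\|_\Sigma^2\le w_i^2\lambda_i$$
to the expected squared norm. Each step is a targeted sample of at most one action. Summing (14) over episodes and actions and using (12), we obtain
$$\tfrac12\,\mathbb E\sum_{n,A}\Delta(z)\le Md+(Mp\omega_0^2+\omega_\ell^2)D_T=O\big((M/p+\omega_\ell^2)D_T\big).\tag{15}$$

**Counting.** Every sample counted by $n_u$ is of one of three kinds.

1. Its step is shrunk. Such a step has $\lambda_{n,b}=\bar\lambda$, so there are at most $D_T/\bar\lambda$ of these.
2. The set $\mathcal I$ of targeted samples of its action in its episode has $\chi_{\mathcal I}>1$. By (12), at most $\omega_\ell D_T$ episode-action pairs have this property. They contain at most $B\omega_\ell D_T$ samples.
3. Neither holds. Then $\|Z^\top x_i\|_2^2>\epsilon_\ell^2$ and $\chi_{\mathcal I}\le1$. Apply (13) and (15) to each of the $c$ columns. The expected number of such samples is $O\big(c(M/p+\omega_\ell^2)D_T/(\omega_\ell\epsilon_\ell^2)\big)$.

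Together,
$$\epsilon_\ell\,\mathbb En_u=O(cD_T)\Big(B+\frac1p+\epsilon_\ell B\omega_\ell+\frac M{p\omega_\ell\epsilon_\ell}+\frac{\omega_\ell}{\epsilon_\ell}\Big).$$
We have $\epsilon_\ell\ge\rho$, $\rho^2\tau\ge1$, $\rho^3\tau^2\ge B$ and $\rho^5\tau^2\ge1$. So each of the last four terms is at most $M\rho\tau=\rho T/d$. Since $cD_T=O(d\log^2T)$, the theorem follows. ∎

### B.3 Proof of Theorem 4

Condition on the state at the start of an episode, and on a step reaching the marking of $(\ell,j)$ with $j<J$. Suppose $\mathcal C$ has $k$ actions, of which $k'$ are uncertain for $(\ell,j)$. An uncertain action is the only marked one with probability $k'\pi_j(1-\pi_j)^{k-1}$. The step stops at $(\ell,j+1)$ with probability at most $(1-\pi_j)^k\cdot2\pi_jk'$. Therefore
$$\Pr\big(\text{stop at }(\ell,j+1)\big)\le2\Pr\big(\text{stop at }(\ell,j)\text{ with an uncertain action}\big).\tag{16}$$
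A step stops at $(\ell,0)$ with probability at most $M\pi_0\le1/T$.

Uniform samples cost at most $2U\rho T$ in expectation. By Theorem 2, the steps that reach Step 3 cost at most $8\epsilon_LT\le16\rho T$. Theorem 2 and (16) thus give
$$\mathbb E\,\mathrm{Reg}\le2U\rho T+16\rho T+32\sum_{u=(\ell,j)}\epsilon_\ell\,\mathbb En_u+O(1).$$
Theorem 3 and $U=O(\log^2T)$ prove the regret bound.

**Finite precision.** The state has $d^2+MUd(c+1)$ entries. We show that $O(\log T)$ bits per entry suffice.

Round $\Sigma_{n+1}$ upward, with an excess between $0$ and $I/T$ in the semidefinite order. Then (12) still holds. The term $\|z\|^2_{\Sigma_n}$ in (14) gains a factor $1+1/T$, which costs at most a factor $e$ over all episodes.

After each update, round every estimate and sketch column to Euclidean accuracy $T^{-10}$. Compare it with the unrounded recursion on the same samples, to which the arguments of Appendices B.1 and B.2 apply. In each episode, the difference is multiplied by $Q$ and receives one rounding error. By (14) and Minkowski's inequality, its root mean square $\Sigma_n$-norm stays $O(T^{-8})$.

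By Markov's inequality, all differences are at most $T^{-2}$ except with probability $O(T^{-2})$. For $T$ above an absolute constant, recorded predictions then have error at most $2\epsilon_\ell$, and uncertain actions have unrounded width above $\epsilon_\ell/2$. Only constants change in the proofs.

Finally, (14) and the bound on the added noise show that all stored vectors have second moments polynomial in $T$. So they stay below a fixed power of $T$ except with probability $T^{-2}$. On that exceptional event the agent may act arbitrarily. ∎

### B.4 Proof of Theorem 5

Assume $Md\le T$, since otherwise the bound is trivial. We use the following case of Theorem 1 of Bach and Moulines (2013).

Let $x_t$ be i.i.d. with $\|x_t\|\le1$ and $W=\mathbb Ex_tx_t^\top$. Let $g_t$ be independent standard Gaussians, and let $z_t=z_{t-1}+\frac14x_t(g_t-\langle z_{t-1},x_t\rangle)$. Then the average $\bar z$ of $z_0,\dots,z_{n-1}$ satisfies
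$$\mathbb E\|\bar z\|_W^2\le4(\sqrt d+\|z_0\|)^2/n.$$
A singular $W$ is handled by restricting to its range. For independent $z_0\sim\mathcal N(0,I_d)$, the expected bound is at most $16d/n$.

Consider the phase of length $n$ that trains $u=(\ell,j)$, and condition on the earlier units. For an action $A$, let $x_t$ be the context if step $t$ gives a sample to $(u,A)$, and zero otherwise. These vectors are i.i.d., because the earlier units are frozen. By (5), each column of $Z_{u,A}$ follows the recursion above.

By Markov's inequality, summed over columns and actions, a fresh step stops at the frozen unit $u$ with an uncertain action with probability at most $16cMd/(n\epsilon_\ell^2)$. By (16), it stops at $(\ell,j+1)$ with at most twice this probability.

The proof of Theorem 2 applies to frozen units. Indeed, (5) and averaging are linear, and the selection of a unit's samples does not depend on its own rewards or Gaussian variables. Up to the negligible failure event, stops at a unit with $j\ge1$ therefore cost, per step and in expectation, at most
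$$16\epsilon_\ell\min\Big\{1,\frac{32cMd}{n\epsilon_\ell^2}\Big\}=O\big(\sqrt{cMd/n}\big).$$
Stops at units with $j=0$, together with Step 3, cost $O(1/T)$ per step.

In an epoch $e\ge1$ with phase length $n$, the previous units were trained with phase length $n/2$. So the expected regret per step is $O(U\sqrt{cMd/n})$. Epoch $0$ costs at most $2UB$. Every later epoch that is reached has $Un\le2T$. Summing the geometric series gives
$$\mathbb E\,\mathrm{Reg}=O\big(U^{3/2}\sqrt{cMdT}+UB\big).$$

The algorithm stores two sets of units and the running averages, which is $O(MUcd)$ numbers. The linear parts of (5) are Euclidean contractions, so rounding errors at most add up, and the entries stay polynomially bounded with probability $1-O(T^{-2})$. Hence $O(\log T)$ bits per number suffice. ∎
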